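# The Price of a Consistent Ranking: Online Rank Aggregation with Item Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online rank aggregation with $n$ items and $d$ features per item. The learner displays a ranking and is repeatedly shown a pair that it has ordered wrongly. When the true scores are linear in the features, $O(d\log n)$ mistakes suffice for predicting comparisons one pair at a time. We prove that maintaining a ranking is much more expensive. For $n\ge d^2$, every learner can be forced to make $\Omega(d^2\log n/\log^4 d)$ mistakes, whatever its running time and whatever rankings it displays. This improves the previous lower bound of $\Omega(d\log n)$ and matches the upper bound of $O(d^2\log n)$ up to a factor polylogarithmic in $d$. Features therefore guarantee sublinear online learning only up to $d\approx\sqrt n$. In fact, $O(\sqrt n\log n)$ sparse binary features can explain the ranking perfectly while $\Omega(n)$ mistakes remain necessary, even for approximate recovery. Up to logarithmic factors, the threshold is unchanged when polylogarithmically many items have corrupted features.

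## 1 Introduction

A rating system keeps a score for every item and revises the scores as comparisons arrive. Its predictions always form a ranking. With $n$ items and no other information, such a system needs $\Omega(n)$ comparisons before its ranking is accurate.

Item features offer a way around this barrier. Chiang, Hsieh and Dhillon [4] model the scores as $X\mathbf w+\mathbf r$, where $X\in\mathbb R^{n\times d}$ holds the features and $\mathbf r$ holds item-specific adjustments. They ask whether features also remove the barrier in online rank aggregation, and they analyze stochastic gradient updates on randomly drawn comparisons. Online comparisons need not be random, however. A user who sees the current ranking may point out any of its errors. In this paper we determine how much features help with such feedback.

Counting suggests that they help whenever $d\ll n/\log n$. Linear scores generate at most $n^{2d}$ rankings, so a majority vote among the surviving rankings makes $O(d\log n)$ mistakes [11]. But a majority vote can contain cycles, which no score vector can reproduce. One might hope to repair the cycles cheaply, since the vector $\mathbf r$ lets the learner display any ranking at all. We show that no cheap repair exists. Our contributions are the following.

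- We prove that the worst-case number of mistakes is $d^2\log n$ for all $n\ge d^2$, up to a factor polylogarithmic in $d$. The lower bound is unconditional and covers randomized learners.
- We show that the $\Omega(n)$ barrier returns with only $O(\sqrt n\log n)$ perfect binary features. On the same instance, pairwise prediction costs $O(\sqrt n\log^2 n)$ mistakes.
- We extend the upper bound to corrupted features, and the lower bound to approximate recovery. For learners restricted to linear scores, we determine the answer within a factor $O(\log d)$.

## 2 Problem Setup and Related Work

**Problem Setup of Online Rank Aggregation with Features.** Item $i$ has a known feature vector $\mathbf x_i\in\mathbb R^d$, the $i$-th row of $X$, and a hidden score $s_i$. The features are *perfect* if $\mathbf s=X\mathbf w$ for some $\mathbf w$. They have *$k$ corrupted items* if $\mathbf s=X\mathbf w+\mathbf r$ and $\mathbf r$ has at most $k$ nonzero entries. A *ranking* is any strict total order of the items. The protocol is as follows.

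> At each step the learner displays a ranking. If it places some item $i$ above an item $j$ with $s_i<s_j$, a teacher reveals one such pair, and the learner is charged a mistake. Otherwise the process ends.

All feedback is truthful. The teacher sees the displayed ranking, but $\mathbf s$ is fixed in advance.

**Evaluation Metric.** The *mistake complexity* of $X$ is the least expected number of mistakes that a randomized learner can guarantee against all targets $\mathbf s=X\mathbf w$ and all teachers. We write $M(n,d)$ for its maximum over $X\in\mathbb R^{n\times d}$. For approximate recovery we use Kendall's Tau distance $D_{k\tau}(\pi,\mathbf s)$, the fraction of the pairs with $s_i<s_j$ that $\pi$ reverses. The symbol $\log$ denotes the base-2 logarithm.

**Related Work.** Goldman, Rivest and Schapire [7] studied mistake bounds for predicting comparisons under an unknown total order. The protocol above is learning with equivalence queries, with rankings as hypotheses. The closest work is that of Alon, Moran and Moran [1], who call it sorting from counterexamples and also allow untruthful answers. For rankings generated by points in $\mathbb R^d$ and truthful answers, their lower bound is $\Omega(d\log n)$.

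The upper bound $O(d^2\log n)$ follows by combining majority voting with Helly's theorem. This is a standard argument in social choice [8] and in proper online learning [10], and we claim no novelty for it when the features are perfect. We close the gap of a factor $d$ between the two bounds, up to logarithms of $d$.

For threshold functions on the Boolean cube, Maass and Turán [12] proved bounds that are nearly quadratic in $d$. That domain has $2^d$ points and supports $2^{\Theta(d^2)}$ targets, so a quadratic bound agrees with counting. Our instances can have $n=d^2$ items and only $2^{O(d\log d)}$ targets.

Restricted teachers are easier to learn from. The logarithm of the number of targets suffices if corrections concern adjacent items of the displayed ranking [5], or if they are drawn at random [3].

## 3 A Hard Model with Item Features

We start from a Condorcet cycle. Suppose that $\ell$ items are known to be ordered, from lowest to highest, by some rotation
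$$j,\ j+1,\ \dots,\ \ell-1,\ 0,\ \dots,\ j-1 .$$
Every ranking must break the cycle somewhere. If it breaks the wrong link, the teacher reveals that link, which excludes only one value of $j$. Finding $j$ therefore costs $\Omega(\ell)$ mistakes.

By Helly's theorem, realizing all $\ell$ rotations takes at least $\ell-1$ features. Giving separate features to separate cycles thus forces only $O(d)$ mistakes. Our construction lets many cycles of length $\Theta(d)$ share the same $d$ features. It uses the fact that a rotation raises a prefix, and a prefix is a union of few dyadic intervals. Each cycle then disturbs only a few features, and the others remain available to later cycles.

**Registers.** Fix positive integers $h,q,T$ and let $\ell=2^h$. There are $T$ *stages* and $\ell$ *positions*, numbered $0,\dots,\ell-1$. For each level $g\in\{1,\dots,h\}$, divide the positions into $2^g$ consecutive intervals of equal length. Also divide the stages into consecutive windows of length
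$$W_g=\left\lceil \frac{q\,2^g}{2h}\right\rceil ,$$
where the last window may be shorter.

A *register* consists of a level, an interval of that level and a window of that level. Let $R_g(t,a)$ be the level-$g$ register whose window contains stage $t$ and whose interval contains position $a$. We use one feature for each register, and one further feature with index $0$.

**Items.** Let $\Delta_t=(\ell+1)^{T-t}$. There is an item for every triple $(t,a,H)$, where $t$ is a stage, $a$ is a position and $H=(H_1,\dots,H_h)$. Each $H_g$ is a set of at most $q-1$ stages that precede $t$ in its level-$g$ window. Writing $\mathbf e$ for unit vectors, the item has features
$$\mathbf x_{t,a,H}=\sum_{g=1}^h\mathbf e_{R_g(t,a)}+\Big(a\Delta_t-\ell\sum_{g=1}^h\sum_{\tau\in H_g}\Delta_\tau\Big)\mathbf e_0. \tag{1}$$

**Target.** We draw positions $j_1,\dots,j_T$ in order. The binary expansion of $j_t$ partitions $\{0,\dots,j_t-1\}$ into intervals, at most one from each level. Stage $t$ *hits* the registers formed by these intervals and the windows containing $t$.

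Let $A_t$ be the set of positions $a$ such that each of $R_1(t,a),\dots,R_h(t,a)$ has been hit by fewer than $q$ earlier stages. We draw $j_t$ uniformly from $A_t$, which is nonempty by Lemma 1 below. The target is $\mathbf s=X\mathbf w$, where
$$w_0=1,\qquad w_R=\ell\sum_{\tau\text{ hits }R}\Delta_\tau . \tag{2}$$

For $a\in A_t$, let $v_{t,a}$ be the item $(t,a,H)$ in which each $H_g$ is the set of earlier stages that hit $R_g(t,a)$. The last term of (1) then cancels the effect of all earlier stages on this item. The matrix $X$ does not depend on the target, and $v_{t,a}$ depends only on $j_1,\dots,j_{t-1}$.

**Connections to earlier techniques.** Counterexamples that exclude few candidates underlie Angluin's approximate fingerprints [2]. Dyadic decomposition is the standard method for maintaining prefix sums [6], and geometrically separated weights are common in work on threshold functions. The new step is to combine these ideas so that a fixed set of items supports many successive Condorcet cycles in the same coordinates.

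## 4 Mistake Complexity Analysis

In this section we show that the construction is small, that every stage contains a long cycle, and that the learner pays for each cycle separately. We then give the upper bound. All proofs are in Appendix B.

### 4.1 Preliminaries

The first lemma shows that few registers are needed, and that most positions are usable at every stage.

**Lemma 1** (Size of the Construction)**.** *There are at most $2\ell+2h^2T/q$ registers and at most $T\ell\,2^{3h^2(q-1)}$ items. Moreover, $|A_t|\ge \ell/2+1$ for every $t$ and every choice of $j_1,\dots,j_{t-1}$.*

The second shows that sharing the registers preserves the rotations.

**Lemma 2** (Every Stage Is a Rotation)**.** *For every $a\in A_t$, the score of $v_{t,a}$ equals*
$$\big(a+\ell\,\mathbf 1[a<j_t]\big)\Delta_t+\nu_{t,a},\qquad 0\le\nu_{t,a}<\Delta_t .$$
*In particular, let $a^-$ denote the cyclic predecessor of $a$ in $A_t$. Then $v_{t,a^-}$ has a strictly lower score than $v_{t,a}$ for every $a\in A_t\setminus\{j_t\}$.*

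### 4.2 The Cost of Successive Cycles

An *assertion* is a statement of the form $s_u<s_v$. A ranking *violates* it by placing $u$ above $v$. We state the next lemma abstractly because Section 5.2 uses it again.

**Lemma 3** (Costs of Stages Add)**.** *Suppose a target is generated through successive choices $j_1,\dots,j_T$ with the following properties.*

a. *The choices before $t$ determine a finite ordered list $L_t$ of assertions and a sublist $A_t$. Given these choices, $j_t$ is uniform in $A_t$.*

b. *Every assertion in $L_t\setminus\{j_t\}$ is true.*

c. *Every ranking available to the learner violates some assertion in $L_t$.*

*Call a ranking* passing *if it violates no assertion in any $L_t\setminus\{j_t\}$. Given a ranking that is not passing, let the teacher reveal the first such violated assertion in the earliest possible stage. Fix a deterministic learner, and let $N$ be the number of its mistakes before its first passing ranking. Then*
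$$N\ge\sum_{t=1}^T G_t,$$
*where $G_t$ is a function of $j_1,\dots,j_t$ that is uniform on $\{0,\dots,|A_t|-1\}$ given $j_1,\dots,j_{t-1}$.*

In the model of Section 3, identify $a\in A_t$ with the assertion that $v_{t,a^-}$ scores below $v_{t,a}$, and take $L_t=A_t$. Property (b) is Lemma 2. Property (c) holds because the assertions form a cycle. Together with Lemma 1, this gives
$$\mathbb E N\ge T\ell/4. \tag{3}$$
Averaging over the learner's random bits extends (3) to randomized learners. For each learner, some fixed target therefore forces at least $T\ell/4$ expected mistakes.

### 4.3 Lower Bounds for Perfect Features

The parameter $q$ controls how often a register can be reused. Taking it as large as the number of items permits gives our main result.

**Theorem 1** (Quadratic Lower Bound)**.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and all $n\ge d^2$,*
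$$M(n,d)\ \ge\ c\,\max\left\{\frac{d^2}{\log^2 d},\ \frac{d^2\log n}{\log^4 d}\right\}.$$
*The targets can be chosen to have no ties.*

When $q=1$, the items carry no history, and the features can be made binary.

**Theorem 2** (Return of the Linear Barrier)**.** *For all sufficiently large $n$, there is a matrix $X\in\{0,1\}^{n\times d}$ with $d\le5\sqrt n\log n$, and at most $2\log n$ ones in each row, whose mistake complexity is at least $n/50$.*

### 4.4 Guarantees for Corrupted Features

Chiang et al. [4] single out the case in which $O(\log n)$ items have perturbed or shuffled features. Helly's theorem does not apply directly there, since different candidates distrust different items. The learner in Appendix A nevertheless achieves a nearly quadratic bound.

**Theorem 3** (Upper Bound)**.** *For every $X$ and every $0\le k\le n$, there is a deterministic learner that makes at most*
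$$16(d+1)(k+1)(d+k)\ln n$$
*mistakes on every target with $k$ corrupted items.*

**Corollary 1** (When Features Help)**.** *Up to factors polylogarithmic in $n$, we have $M(n,d)=\min\{d^2,n\}$. The same holds if polylogarithmically many items may be corrupted.*

| Learner's output | Upper bound | Lower bound |
|---|---|---|
| Pairwise predictions | $O(d\log n)$ [11] | |
| Any ranking, earlier work | $O(d^2\log n)$ | $\Omega(d\log n)$ [1] |
| Any ranking, this paper | $O(d^2\log n)$ | $\Omega(d^2\log n/\log^4d)$ |
| Linear scores, this paper | $O(d^2\log n)$ | $\Omega(d^2\log n/\log d)$ |

Table 1: Worst-case mistakes with perfect features, for $n\ge d^4$.

**Comparisons with Other Models.** Theorems 1 and 2 apply to every method that displays a ranking. This includes every update rule for $X\mathbf w+\mathbf r$, as well as kernel methods and Bayesian rating systems. A richer score model cannot remove the extra factor of $d$, because the only property of the learner used in the proof is transitivity.

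## 5 Extensions

We now consider a weaker goal for the learner, and then a more restricted learner.

### 5.1 Approximate Recovery

The barrier in Theorem 2 also applies to a learner that seeks only small Kendall's Tau distance. If the process has ended, we regard its final ranking as remaining on display.

**Theorem 4** (Barrier for $\epsilon$-Recovery)**.** *The matrix in Theorem 2 can be chosen together with a distribution of targets $\mathbf s=X\mathbf w$ and a teacher so that the following holds. For every learner and every $m\le n/200$, the ranking $\pi$ displayed after $m$ steps satisfies $\mathbb E\,D_{k\tau}(\pi,\mathbf s)\ge1/3$.*

### 5.2 Learners with Linear Scores

Let $\prec_{\mathbf w}$ be the ranking by increasing $\mathbf w^T\mathbf x_i$, with ties broken by increasing index. A *linear learner* displays only rankings of this form, as a ranking perceptron or Rank-SVM does. Such a learner must respect every linear dependence among the features, so we can dispense with the dyadic intervals.

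**Theorem 5** (Linear Learners)**.** *For all sufficiently large $d$ and all $n\ge d^4$, there are perfect features on which every linear learner can be forced to make $\Omega(d^2\log n/\log d)$ expected mistakes. For any perfect features, some linear learner makes at most $2d(d+1)\ln n$ mistakes.*

## 6 Conclusions

Under arbitrary truthful corrections, maintaining a ranking costs a factor of nearly $d$ more than predicting comparisons. Features guarantee sublinear online learning up to about $\sqrt n$ dimensions, and beyond that point even perfect features may fail to do so.

Three questions remain. We have not determined the exact power of $\log d$. We do not know the optimal dependence on the number of corrupted items when that number is large. Finally, our learners enumerate candidate rankings, and we do not know whether their guarantees can be achieved in polynomial time for arbitrary features.

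## Appendix A: The Learner for Corrupted Features

Call a ranking $\sigma$ a *candidate* if there are a vector $\mathbf w_\sigma$ and a set $S_\sigma$ of $k$ items such that $\sigma$ agrees with $\prec_{\mathbf w_\sigma}$ outside $S_\sigma$. Fix one such pair for each candidate. The true ranking, with ties broken by index, is a candidate and is consistent with all feedback.

Let $\eta=1/(8(d+1)(k+1))$. At each step the learner does the following.

1. Form the set $V$ of candidates consistent with the feedback so far.
2. Draw an arc $i\to j$ whenever more than a $1-\eta$ fraction of $V$ places $i$ below $j$.
3. Display any ranking that respects all the arcs.

The proof of Theorem 3 shows that step 3 is always possible. It uses Helly's theorem in this form: if a finite family of convex subsets of $\mathbb R^d$ has empty intersection, then so does a subfamily of at most $d+1$ members.

## Appendix B: Proofs

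### Proof of Lemma 1

Level $g$ has $2^g\lceil T/W_g\rceil\le 2^g+2hT/q$ registers. Summing over $g$ gives the first bound.

If $q=1$, there is only one choice of $H$. If $q\ge2$, the number of stages preceding $t$ in its level-$g$ window is at most $W_g-1<q\ell/2\le(q-1)\ell$. The number of choices of $H_g$ is then at most
$$\sum_{i=0}^{q-1}\binom{(q-1)\ell}{i}\le(e\ell)^{q-1}\le2^{3h(q-1)}.$$
Multiplying over the $h$ levels and the $T\ell$ pairs $(t,a)$ gives the second bound.

Finally, fix $t$ and $g$. Fewer than $q2^g/(2h)$ stages precede $t$ in its window, and each hits at most one level-$g$ register. So fewer than $2^g/(2h)$ registers of this window have been hit $q$ or more times. Their intervals cover fewer than $\ell/(2h)$ positions. Over all levels, fewer than $\ell/2$ positions are excluded from $A_t$. □

### Proof of Lemma 2

By (1) and (2), the score of $v_{t,a}$ is
$$a\Delta_t+\ell\sum_{g=1}^h\ \sum_{\substack{\tau\ge t\\ \tau\text{ hits }R_g(t,a)}}\Delta_\tau ,$$
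because the terms with $\tau<t$ cancel.

The intervals hit by one stage are disjoint, while the intervals of $R_1(t,a),\dots,R_h(t,a)$ all contain $a$. Each $\tau$ therefore occurs at most once in the double sum. Stage $t$ occurs exactly when $a<j_t$. The later stages contribute a nonnegative amount that is at most
$$\ell\sum_{\tau>t}\Delta_\tau=\Delta_t-1 .$$
This proves the formula.

The items $v_{t,a}$ are thus strictly ordered by the distinct integers $a+\ell\,\mathbf 1[a<j_t]$. These integers increase as we go once around $A_t$ starting from $j_t$, which proves the last claim. □

### Proof of Lemma 3

Fix $t$ and $j_1,\dots,j_{t-1}$. Consider a reference teacher that behaves as follows. If the ranking violates an assertion in $L_\tau\setminus\{j_\tau\}$ for some $\tau<t$, it answers as the real teacher does. Otherwise it returns the first violated assertion of $L_t$, whether or not that assertion is true. One exists by (c).

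Define the learner arbitrarily on inconsistent feedback, subject to displaying available rankings. Its run against the reference teacher is infinite and is determined by $j_1,\dots,j_{t-1}$.

List the members of $A_t$ in the order in which this run first returns them as stage-$t$ answers. Append the remaining members in a fixed order. Let $G_t$ be the number of members that precede $j_t$ in this list. By (a), $G_t$ has the stated conditional distribution.

The real run agrees with the reference run until the latter first returns $j_t$ as a stage-$t$ answer. Before that step, no displayed ranking is passing, and every answer is truthful by (b). If that step never comes, then $N=\infty$. Otherwise the real teacher has by then given at least $G_t$ stage-$t$ answers.

Each answer counted by $N$ belongs to exactly one stage, so $N\ge\sum_tG_t$. □

### Proof of Theorem 1

Let $\ell=2^h$ be the power of two in $(d/8,d/4]$, and set
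$$q=1+\left\lfloor\frac{\log(n/d^2)}{4h^2}\right\rfloor,\qquad T=\left\lfloor\frac{qd}{8h^2}\right\rfloor .$$
By Lemma 1 there are at most $d/2+d/4$ registers. Since $T\ell\le qd^2$ and $q\le2^{h^2(q-1)}$, the number of items is at most $d^2\,2^{4h^2(q-1)}\le n$.

Add items with zero feature vectors until there are $n$ items. Then add one feature equal to the index of the item, with weight $1/(2n)$. The earlier scores were integers, so this removes all ties and preserves all strict inequalities. We have used at most $3d/4+2\le d$ features, and we pad with zero columns.

For large $d$ we have $d\ge8h^2$, so $T\ge qd/(16h^2)$. By (3),
$$M(n,d)\ge\frac{T\ell}{4}\ge\frac{q\,d^2}{512\log^2d}.$$
The first claimed bound follows from $q\ge1$. The second follows from
$$\log n=\log(n/d^2)+2\log d\le4h^2q+2\log d\le6q\log^2d .\qquad\square$$

### Proof of Theorem 2

Take $q=1$. Let $\ell=2^h$ be the power of two in $(\sqrt n\log n,\,2\sqrt n\log n]$, and let $T=\lfloor n/(10\ell)\rfloor$. For large $n$ we have $h\le\log n$, and the construction has $T\ell\in[n/11,n/10]$ items.

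All the sets $H_g$ are empty, so the coefficient of $\mathbf e_0$ in (1) is $a\Delta_t$. Replace feature $0$ by $hT$ binary features $(t,b)$, for $0\le b<h$, and give feature $(t,b)$ the weight $2^b\Delta_t$. The item at stage $t$ and position $a$ has the binary digits of $a$ in the features $(t,\cdot)$, and zeros in the other new features. All scores are unchanged, and each row has at most $2h$ ones.

Add $n'=n-T\ell$ extra items, numbered $0,\dots,n'-1$. Encode their numbers in $\lceil\log n\rceil$ further binary features, and set their other features to zero. Give digit $b$ the weight $\xi2^b$, where $\xi$ is an independent uniform sign. Extra item $i$ then has score $\xi i$.

For large $n$, the total number of features is at most
$$2\ell+2h^2T+hT+\lceil\log n\rceil\le4.3\sqrt n\log n+\lceil\log n\rceil\le5\sqrt n\log n .$$
By (3), the mistake complexity is at least $T\ell/4\ge n/44$. □

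### Proof of Theorem 3

*Counting candidates.* Let $f(p,d)$ be the maximum number of sign vectors in $\{-,0,+\}^p$ attained by $p$ affine functions on $\mathbb R^d$. Restricting to the zero set of the last function gives $f(p,d)\le f(p-1,d)+2f(p-1,d-1)$. Hence
$$f(p,d)\le\sum_{i=0}^d2^i\binom pi\le(2p+1)^d .$$
Taking $p=\binom n2$ shows that there are at most $n^{2d}$ rankings $\prec_{\mathbf w}$. Choosing $k$ items and their positions gives at most $n^{2(d+k)}$ candidates.

*The arcs are acyclic.* Draw $\sigma$ uniformly from $V$. Each arc fails in $\sigma$ with probability less than $\eta$. Call item $i$ *suspect* if $\Pr(i\in S_\sigma)>1/(4(d+1))$. These probabilities sum to $k$, so there are at most $4(d+1)k$ suspects.

Suppose the arcs contain a simple directed cycle. If at most one of its items is not suspect, the cycle has at most $4(d+1)k+1\le1/(2\eta)$ arcs. By a union bound some $\sigma$ respects them all, which is impossible.

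Otherwise let $u_1,\dots,u_m$ be the items of the cycle that are not suspect, in cyclic order, and put $u_{m+1}=u_1$. The sets
$$C_p=\{\mathbf w:\ u_p\prec_{\mathbf w}u_{p+1}\},\qquad p=1,\dots,m,$$
are convex, since each is defined by one strict or weak linear inequality. Their intersection is empty because each $\prec_{\mathbf w}$ is a total order. By Helly's theorem, there is a set $P$ of at most $d+1$ indices with $\bigcap_{p\in P}C_p=\emptyset$.

Consider the segments of the cycle from $u_p$ to $u_{p+1}$ for $p\in P$. Their interior items are distinct suspects, so together they contain at most $d+1+4(d+1)k\le1/(2\eta)$ arcs. The probability that one of these arcs fails is less than $1/2$. The segments have at most $2(d+1)$ endpoints, so the probability that some endpoint lies in $S_\sigma$ is at most $1/2$.

Some $\sigma$ avoids both events. For every $p\in P$, it places $u_p$ below $u_{p+1}$ and agrees with $\prec_{\mathbf w_\sigma}$ on this pair. Thus $\mathbf w_\sigma\in\bigcap_{p\in P}C_p$, a contradiction.

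*Progress.* Suppose the teacher reveals $s_i<s_j$. The displayed ranking placed $i$ above $j$, so the arc $i\to j$ was absent. At most a $1-\eta$ fraction of $V$ survives. Since $V$ never becomes empty, the number of mistakes is at most $2(d+k)\eta^{-1}\ln n$. □

### Proof of Corollary 1

For the lower bound, apply Theorem 1 with $\min\{d,\lfloor\sqrt n\rfloor\}$ features and pad with zero columns. If this number is too small for Theorem 1, it is bounded by a constant. In that case a uniformly random choice between a ranking and its reverse forces $1/2$ expected mistakes, which suffices.

For the upper bound, Theorem 3 gives $d^2$ up to polylogarithmic factors. The following standard argument gives $O(n\log n)$ without features. Maintain the convex set of score vectors in $[0,1]^n$ consistent with the feedback, and rank by its centroid. Grünbaum's inequality [9] states that a closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. Each mistake therefore multiplies the volume by at most $1-1/e$. The volume never falls below $1/n!$. □

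### Proof of Theorem 4

Use the matrix and targets from the proof of Theorem 2, and the teacher of Lemma 3. On a passing ranking, the teacher gives any valid answer. It suffices to consider deterministic learners.

By Lemmas 1 and 3, the event $G_t\ge\ell/4$ has conditional probability at least $1/2$ given $j_1,\dots,j_{t-1}$. The number of stages where it occurs therefore dominates a $\mathrm{Binomial}(T,1/2)$ variable. By Hoeffding's inequality, with probability at least $1-e^{-T/8}$,
$$N\ge\frac T4\cdot\frac\ell4\ge\frac n{200}.$$

The number $N$ and the first $N+1$ displayed rankings are functions of $j_1,\dots,j_T$. They are thus independent of $\xi$. Changing $\xi$ reverses the order of every pair of extra items. So, conditionally on any $j_1,\dots,j_T$ with $N\ge m$, the ranking $\pi$ reverses half of those pairs in expectation. Since $n'\ge0.9n$ and $T\to\infty$, for large $n$ we obtain
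$$\mathbb E\,D_{k\tau}(\pi,\mathbf s)\ge\frac{1-e^{-T/8}}2\cdot\frac{\binom{n'}2}{\binom n2}\ge\frac13 .\qquad\square$$

### Proof of Theorem 5

*Lower bound.* Set
$$\ell=d-1,\qquad q=\left\lfloor\frac{\log n}{4\log d}\right\rfloor,\qquad T=\lfloor q\ell/2\rfloor,\qquad \Delta_t=(2\ell+1)^{T-t}.$$
Let $A_t$ consist of the indices in $\{1,\dots,\ell\}$ chosen fewer than $q$ times before stage $t$. Draw $j_t$ uniformly from $A_t$. Since $(t-1)/q<\ell/2$, we have $|A_t|>\ell/2$. The weights are $w_0=1$ and $w_i=2\ell\sum_{t:\,j_t=i}\Delta_t$.

For each $t$, each $i\in\{1,\dots,\ell\}$ and each $H\subseteq\{1,\dots,t-1\}$ with $|H|\le q$, include an item with features
$$\mathbf e_i-\Big(\Delta_t+2\ell\sum_{\tau\in H}\Delta_\tau\Big)\mathbf e_0 .$$
For each $t$, also include an item $z_t$ with features
$$\sum_{i=1}^{\ell}\mathbf e_i-\Big(\ell\Delta_t+2\ell\sum_{\tau<t}\Delta_\tau\Big)\mathbf e_0 .$$
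Finally, include an item $o$ with zero features. The number of items is at most $1+T+T\ell(e\ell)^q\le d^{4q}\le n$ for large $d$. Pad with zero vectors, and give $o$ the largest index. An item then lies above $o$ in $\prec_{\hat{\mathbf w}}$ exactly when its score under $\hat{\mathbf w}$ is positive.

Let $v_{t,i}$ be the item with $H=\{\tau<t:j_\tau=i\}$. It exists because no index is chosen more than $q$ times. Its true score is
$$2\ell\Delta_t\mathbf 1[i=j_t]-\Delta_t+\nu,\qquad 0\le\nu<\Delta_t,$$
which is negative for $i\ne j_t$. The feature vector of $z_t$ is the sum of those of $v_{t,1},\dots,v_{t,\ell}$, and its true score is at least $\ell\Delta_t>0$.

Let $L_t$ assert that $o$ scores below $z_t$ and that each $v_{t,i}$ scores below $o$. Identify $i$ with the assertion about $v_{t,i}$. All assertions except $j_t$ are true. Every linear ranking violates one of them, because a positive sum has a positive term. By Lemma 3, the expected number of mistakes is at least
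$$T(\ell/2-1)/2=\Omega(qd^2)=\Omega(d^2\log n/\log d).$$

*Upper bound.* Let $V$ be the set of linear rankings consistent with the feedback. Consider the convex sets $\{\mathbf w:i\prec_{\mathbf w}j\}$ for all pairs such that more than a $d/(d+1)$ fraction of $V$ places $i$ below $j$. By a union bound, any $d+1$ of these sets intersect. By Helly's theorem they all contain some $\hat{\mathbf w}$, and the learner displays $\prec_{\hat{\mathbf w}}$.

Each mistake leaves at most a $d/(d+1)$ fraction of $V$. Initially $|V|\le n^{2d}$, so there are at most $2d(d+1)\ln n$ mistakes. □
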